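# Which Mistakes Are Good? Precision-Independent Convergence of CEGIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterexample-guided inductive synthesis (CEGIS) fills the holes of a program template by submitting candidates to a verifier. When the holes are numbers, arbitrary or random counterexamples can force a number of iterations that grows with the word length. When they are real numbers, the loop need not terminate. We identify a broad kind of counterexample that removes the dependence on precision. For every template in linear integer arithmetic, the number of lexicographically or radially minimal counterexamples needed is polynomial in the size of the template, whatever the word length. For polynomial templates, we prove a polynomial bound for every verifier that is *symmetric* and *algebraic*. It is achieved in expectation by proposing a random consistent candidate, even when the target is drawn from a continuous distribution. Neither property of the verifier suffices alone. Finally, we characterize the semialgebraic verifiers with which CEGIS can terminate on every real target, and show that all symmetric ones qualify.

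## 1 Introduction

Many synthesis tasks ask for the numerical constants of a program, such as the bounds in a guard or the weights of a classifier. The user writes a template with holes, and CEGIS [21] fills them in. An engine proposes values, a verifier reports an input on which the candidate is wrong, and the loop repeats. The designer of the loop may decide which wrong input is reported.

Jha and Seshia [14] asked whether this choice matters, that is, whether there are *good mistakes*. They found that minimal counterexamples identify the same indexed families of programs as arbitrary ones. They left open whether minimal counterexamples reduce the number of iterations, and whether another kind of counterexample extends the range of CEGIS. The best general bounds obtained since then are in terms of the Littlestone dimension [5]. This dimension is already $w$ for one $w$-bit threshold, and it is infinite for a real threshold.

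We answer both questions for arithmetic templates and verifiers that report errors in both directions. The answer rests on two properties of a verifier.

- A verifier is *symmetric* [5] if its answer is unchanged when candidate and target are exchanged. Every rule that looks only at the set of wrong inputs is symmetric.
- A verifier is *algebraic* if its answer solves one of a fixed list of polynomial equations in the holes of the candidate and the target. Corners and points of least norm are typical answers of this kind.

Let the template have $d$ holes, $n$ inputs and $s$ atomic tests. We prove the following.

1. In linear integer arithmetic, with input coefficients bounded by $C$, a deterministic engine needs only $O(dn\log(2s)+dn^2\log(2nC))$ minimal counterexamples, at every word length.
2. With any symmetric algebraic verifier, the expected number of counterexamples is polynomial in $d$ and $n$, and logarithmic in the numbers and degrees of the polynomials involved. This holds for every target in a finite candidate space of any size, and on average for every prior over the reals if the verifier is semialgebraic. Every polynomial template over the reals has such a verifier.
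3. With a semialgebraic verifier, termination on every real target is possible exactly when the verifier has no *blind set*. Symmetric verifiers have none.
4. Precision independence fails without symmetry, without algebraicity, and for minimal counterexamples in nonlinear integer arithmetic.

Thus good mistakes exist, and they need not be tailored to the engine. As proposed in [14], we measure the number of counterexamples. We make no claim about the running time of the engine.

## 2 Motivating Example

Consider the template `if (x >= p) accept`, where $p$ has $w$ bits. A verifier that reports the wrong input nearest to the candidate's threshold reveals only whether the guess is too high or too low. The engine then needs $w$ counterexamples. If the verifier reports the least wrong input, one is enough: propose the largest threshold, and the answer is the target.

It is less clear what happens when holes interact, as in the following template over $\mathbb N^2$.

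```
if ((x1 + x2 <= p1 && x1 - x2 >= p2) || 2*x1 + 3*x2 >= p1 + p3) accept
```

The lexicographically least counterexample lies near a corner where two boundary lines meet. If one line belongs to the target, the corner gives an equation for the target's holes. But both lines may belong to the candidate. The answer then gives no equation, and the engine is not told which case occurred.

Now exchange candidate and target. The verifier returns the same corner, and this time it does give an equation. So one of the two orderings of a pair is informative, unless the corner is common to all remaining candidates. We will show that such common corners cause only a short delay, and that after $d$ independent equations nothing is left to find.

## 3 Related Work

CEGIS with a unique target behaviour is learning from equivalence queries [1]. With arbitrary counterexamples, the Littlestone dimension is a lower bound on the number of queries [16], and the bounds for geometric classes grow with the grid size [17]. Least counterexamples in identification in the limit were studied by Jain and Kinber [13] and by Jha and Seshia [14, 15]. The equivalence of minimal and arbitrary counterexamples in [14, 15] concerns countable families and allows any finite number of extra rounds, so it does not conflict with our results.

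For random counterexamples, Angluin and Dohrn [2] and Bhatia [4] obtained bounds logarithmic in the number of candidates. Chase, Freitag and Reyzin [6] replaced this quantity by the Littlestone dimension. The closest work is that of Braverman, Livni, Mansour, Moran and Nissim [5], who introduced symmetric verifiers. They showed that the cost of a finite class against the worst symmetric verifier is proportional to its Littlestone dimension, and they asked for guarantees when that dimension is infinite. We use the exchange argument of this line of work to halve a finite set of behaviours. The new point is that the same exchange also lowers an algebraic dimension.

Minimal counterexamples are known to help for particular classes. Ibarra and Jiang [12] treated finite automata. Mens and Maler [18], who also use membership queries, treated automata with interval guards at a cost independent of the alphabet size. Goldman and Sloan [10] learned boxes with a constant number of mistakes when the learner orders the examples.

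Ben-David, Kushilevitz and Mansour [3] characterized mistake bounds for a known order by the rank of a tree, and Lemma 6.2 is a version of their argument. Lemma 6.3 is a proximity argument in the manner of Cook, Gerards, Schrijver and Tardos [7]. Drawing candidates from the posterior goes back to Thompson [22].

## 4 Notation

Logarithms are to base 2, and $\operatorname{cl}$ denotes Euclidean closure. A set is *semialgebraic* if it is definable in the ordered field of reals, and a map is semialgebraic if its graph is. The empty set has dimension $-1$. A *variety* is an algebraic subset of $\mathbb C^d$.

We use the following known facts.

**(F1)** Any $m\ge1$ real polynomials of degree at most $D$ in $d$ variables realize at most $(22Dm)^d$ sign vectors (Warren's bound; see [9]).

**(F2)** Let $Z$ be an irreducible variety, and let $g$ be a polynomial of degree at most $\Delta$ that does not vanish on all of $Z$. The irreducible components of $Z\cap\{g=0\}$ have smaller dimension than $Z$, and their degrees sum to at most $\Delta\deg Z$ (Bézout's inequality [11]).

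**(F3)** Consider a prenex formula over the reals with $\ell$ free variables, $\omega$ quantifier blocks of at most $k$ variables each, and $m$ polynomials of degree at most $D$. It has a quantifier-free equivalent in which the number and the degrees of the polynomials are at most $(2mD)^{2^{O(\omega)}\ell k^\omega}$ [19].

**(F4)** Semialgebraic sets have finitely many connected components, decompose into cells over their field of definition, and admit semialgebraic choice functions. A nonempty semialgebraic set $A$ satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A=\dim\operatorname{cl}A$. A first-order statement with parameters in a real closed subfield $F\subseteq\mathbb R$ holds in $F$ exactly when it holds in $\mathbb R$. See [8].

## 5 Definitions

As in [14], a program is identified with a language, consisting of its accepted inputs or of its input-output pairs.

**Definition (template).** A template of *format* $(d,n,s,D)$ consists of a parameter set $P\subseteq\mathbb R^d$, an example set $X\subseteq\mathbb R^n$, and a Boolean combination $\varphi(p,x)$ of sign conditions on $s$ polynomials of degree at most $D$. The language of $p\in P$ is $L_p=\{x\in X:\varphi(p,x)\}$. The *error set* of $p$ and $q$ is $E(p,q)=L_p\triangle L_q$.

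**Definition (linear integer template).** Here $P\subseteq\mathbb Z^d$, the set $X$ is $\mathbb N^n$ or $\mathbb Z^n$, and $\varphi$ is a Boolean combination of $s$ atoms $a\cdot x\le b(p)$. Each $a$ is an integer vector with entries in $[-C,C]$, where $C\geq 1$. Each $b$ is an affine function with integer coefficients of arbitrary size.

A loop-free program with $\ell$ additions, subtractions, multiplications and tests gives a template with $s,D\le2^{O(\ell)}$. Over the integers and without multiplication, it gives a linear integer template with $s,C\le 2^{O(\ell)}$. Our bounds are logarithmic in $s$, $D$ and $C$, hence polynomial in program length.

**Definition (verifier).** A verifier is a map $\sigma:P\times P\to X\cup\{\bot\}$. For a candidate $p$ and a target $q$, it returns $\bot$ if $E(p,q)$ is empty and an element of $E(p,q)$ otherwise. It is *symmetric* if $\sigma(p,q)=\sigma(q,p)$ for all $p,q$.

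The *minimal* verifier for a well-order of $X$ returns $\min E(p,q)$. We consider the lexicographic order on $\mathbb N^n$ and the *radial* orders on $\mathbb Z^n$, which sort by Euclidean norm and break ties in any fixed way.

The formal model of [14] simplifies the error set to $L_p\setminus L_q$ and supplies a stream of positive examples. We keep the full error set and use no stream.

**Definition (algebraic verifier).** A verifier is $(M,\Delta)$-*algebraic* if there is a set $\mathcal F$ of at most $M$ real polynomials $f(p,q,t)$ of degree at most $\Delta$ with the following property. Whenever $\sigma(p,q)=x\neq\bot$, each coordinate of $x$ is a root of some $f(p,q,\cdot)$, $f\in\mathcal F$, that is not the zero polynomial.

The verifier may choose among these polynomials and their roots in any way, and it does not disclose its choice.

**Definition (engine).** An engine knows the template and $\sigma$, but not the target $q$. In each round it proposes some $p\in P$ and receives $\sigma(p,q)$ exactly. It stops when it receives $\bot$. Its *cost* is the number of counterexamples received.

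Two particular engines will be used.

**Definition (sampling engine).** Given a prior $\mu$ on $P$, this engine draws each candidate afresh from the conditional distribution of the target given the history. A prior is *admissible* if it is concentrated on a countable set, or if it is Borel and $P$, $X$ and $\sigma$ are semialgebraic.

**Definition (enumerating engine).** Let $P$ and $\sigma$ be semialgebraic and defined over a countable field $F_0\subseteq\mathbb R$, such as $\mathbb Q$. This engine lists the points of $P$ whose coordinates are algebraic over $F_0$ and the counterexamples received so far. By dovetailing, it eventually proposes every point that enters the list.

Finally, we define the obstruction to termination.

**Definition (blind set).** A semialgebraic set $U\subseteq P$ of dimension $k\ge1$ is *blind* if for every $p\in P$ there is a finite set $S_p\subseteq X$ such that
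$$\dim\{q\in U:\sigma(p,q)\notin S_p\}<k.$$

## 6 Main Result

We begin with minimal counterexamples over the integers, where the bound is sharpest. We then treat all symmetric algebraic verifiers, characterize termination over the reals, and show that the hypotheses are needed.

### 6.1 Synthesis Using Minimal Counterexamples

**Theorem 6.1.** *Consider a linear integer template with the minimal verifier for the lexicographic order or a radial order. For every finite $V\subseteq P$, there is a deterministic engine that proposes only members of $V$ and has cost*
$$O\big(dn\log(2s)+dn^2\log(2nC)\big)$$
*on every target in $V$. Its next candidate depends only on its current candidate and the current counterexample.*

The proof uses three lemmas. The first bounds the cost by a rank. The second shows that minimal counterexamples are given by few affine maps. The third shows that this forces the rank to be small.

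A single parameter is a *splitting tree* of depth $0$. Suppose $Y_0$ and $Y_1$ are splitting trees of depth $r$, and some example $x$ satisfies $\sigma(p,q)=x$ for all $p\in Y_0$ and $q\in Y_1$. Then $Y_0\cup Y_1$ is a splitting tree of depth $r+1$ with *root* $x$. A splitting tree of depth $r$ has $2^r$ elements. The *rank* of a set is the largest depth of a splitting tree inside it. Write $V(p,x)=\{q\in V:\sigma(p,q)=x\}$.

**Lemma 6.2.** *Let $V$ be finite and nonempty, with distinct members defining distinct languages. There is $p\in V$ such that every nonempty $V(p,x)$ has smaller rank than $V$.*

**Proof.** We use induction on $|V|$, the case $|V|=1$ being trivial. Let $x_0$ be the least example on which two members of $V$ disagree. It divides $V$ into two parts $V_0$ and $V_1$, named so that $\operatorname{rank}V_1\le\operatorname{rank}V_0$. Joining trees of equal depth from the two parts shows that $\operatorname{rank}V_1<\operatorname{rank}V$.

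Choose $p\in V_0$ by induction. Then $V(p,x_0)=V_1$, and $V(p,x)=V_0(p,x)$ for $x\ne x_0$. ∎

**Lemma 6.3.** *In the setting of Theorem 6.1, there are affine maps $\alpha_1,\dots,\alpha_M:\mathbb R^{2d}\to\mathbb R^n$, with*
$$\log M=O\big(n\log(2s)+n^2\log(2nC)\big),$$
*such that every counterexample $\sigma(p,q)$ equals some $\alpha_i(p,q)$.*

**Proof.** Let $x=\sigma(p,q)$. For each atom, take whichever of $a\cdot y\le b(p)$ and $-a\cdot y\le-b(p)-1$ holds at $y=x$. Do the same for $q$. If $X=\mathbb N^n$, add the inequalities $-y_j\le0$. Every integer solution of this system lies in $E(p,q)$. Its inequalities come from a fixed list of at most $4s+n$ inequalities $a\cdot y\le\beta(p,q)$ with $\beta$ affine.

Put $\Gamma=(nC)^n$. Call an inequality *tight* if its slack at $x$ is less than $nC\Gamma$. Choose a maximal linearly independent set $a_1,\dots,a_k$ of normals of tight inequalities. By Cramer's rule, their orthogonal complement has an integer basis $u_{k+1},\dots,u_n$ with entries in $[-\Gamma,\Gamma]$. Fix this basis as a function of $a_1,\dots,a_k$.

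Both $x+u_j$ and $x-u_j$ solve the system. Indeed, tight inequalities are unaffected, and the left side of any other changes by at most $nC\Gamma$. In the lexicographic order one of these two points would precede $x$, so $k=n$. In a radial order, $|x\pm u_j|^2\ge|x|^2$ gives $|u_j\cdot x|\le n\Gamma^2/2$.

In both cases $x$ is the unique solution of a system
$$a_j\cdot x=\beta_j(p,q)-c_j\quad(j\le k),\qquad u_j\cdot x=c_j\quad(j>k),$$
with integers $|c_j|\le n\Gamma^2$. The solution of each such system is affine in $(p,q)$, and there are at most $\big((4s+n+1)(2n\Gamma^2+1)\big)^n$ systems. ∎

**Lemma 6.4.** *With $M$ as in Lemma 6.3, every splitting tree has depth at most $2d\log(128sM^2)$.*

**Proof.** Define the *type* of $p$ to be the vector of truth values of $\varphi(p,\alpha_i(p,p))$ for $i=1,\dots,M$, with $\varphi$ evaluated over the reals. It is determined by the signs of $sM$ affine functions of $p$. By (F1), there are at most $(22sM)^d$ types.

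Let $W$ be a subset of a splitting tree of depth $r$. Suppose that all its members have the same type and that its affine hull $Z$ has dimension at most $k$. We claim that
$$|W|\le N(k,r):=\sum_{j=0}^k\binom rj(2M)^j .$$
We use induction on $r$, the case $r=0$ being clear. Let $x$ be the root, and let $W_0$ and $W_1$ be the parts of $W$ in the two subtrees. If either is empty, induction applies. Assume both are nonempty, so that $k\ge1$.

For each pair $(p,q)\in W_0\times W_1$, choose $i$ with $\alpha_i(p,q)=x$. Suppose both $\alpha_i(p,\cdot)$ and $\alpha_i(\cdot,q)$ were constant on $Z$. Then
$$\alpha_i(p,p)=x=\alpha_i(q,q).$$
Since $p$ and $q$ have the same type, $L_p$ and $L_q$ would agree at $x$. This is impossible, so at least one of the two maps is nonconstant on $Z$.

Say $\alpha_i(p,\cdot)$ is nonconstant for at least half of the pairs; the other case is the same with $W_0$ and $W_1$ exchanged. Then for some $p\in W_0$, at least half of $W_1$ is covered by proper affine subspaces of the form $\{z\in Z:\alpha_i(p,z)=x\}$. There are at most $M$ of these. By induction, $|W_1|\le2M\,N(k-1,r-1)$ and $|W_0|\le N(k,r-1)$. The two bounds add up to $N(k,r)$, which proves the claim.

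Now consider a tree of depth $r=ud$ with $u\ge1$. Summing over types gives
$$2^{ud}\le(22sM)^d(2M)^d(eu)^d .$$
Hence $2^u\le120sM^2u$. As $u\le1.062\cdot2^{u/2}$, we obtain $2^{u/2}\le128sM^2$. ∎

**Proof of Theorem 6.1.** Keep one parameter in $V$ for each language. The engine proposes the candidate $p$ from Lemma 6.2, and on receiving $x$ it continues with $V(p,x)$. Each counterexample lowers the rank, so Lemmas 6.3 and 6.4 bound the cost.

The sets $V(p,x)$ are disjoint and omit $p$. Each candidate therefore occurs at only one node of the strategy, and it determines the current set. ∎

Three remarks complete the picture.

*Tightness.* Take $n=C=1$. Let each hole have $b\ge\log d$ bits, which specify the membership of $b$ examples of its own. This takes $s=O(d2^b)$ atoms, and the candidates form a splitting tree of depth $db$. Against a deterministic engine, an adversary can keep a subtree of depth one less after every round. So $db=\Omega(d\log s)$ counterexamples are needed, and the bound is tight for fixed $n$ and $C$.

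*Unrealizable targets.* The rank falls whatever the target language is. If no member of $V$ is correct, the current set becomes empty at most one counterexample after the stated bound, and the engine can report failure.

*Unbounded holes.* For a radial order, the bound holds on all of $P$ if the engine may set some bounds $b(p)$ to $\pm\infty$. To extend Lemma 6.2 to an infinite $V$, exhaust $V$ by increasing finite sets $V_m$ of the same rank, with candidates $p_m$. Pass to a subsequence on which each $b(p_m)$ is constant or tends to $+\infty$ or $-\infty$, and propose the pointwise limit $L$ of the languages $L_{p_m}$. Suppose the targets that give some answer $x$ contain a tree of full depth. For large $m$ this tree lies in $V_m(p_m,x)$, because only finitely many examples precede $x$. This contradicts the choice of $p_m$. The rectangle example of [14], which starts from the whole plane, is an instance of this setting.

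### 6.2 Synthesis Using Symmetric Algebraic Counterexamples

A general symmetric verifier does not arrange the candidates in a tree, and over the reals an error set may have no least element. The next theorem needs no order.

**Theorem 6.5.** *Let the template have format $(d,n,s,D)$, and let $\sigma$ be symmetric and $(M,\Delta)$-algebraic. There is a bound*
$$B=O\big(d^2\log(2sD)+d^2(d+n)\log(2dnM\Delta)\big)$$
*with the following properties.*

1. *For every admissible prior $\mu$, the sampling engine has expected cost at most $B$ on a target drawn from $\mu$.*
2. *For every finite $V\subseteq P$, some randomized engine that proposes only members of $V$ has expected cost at most $B$ on every target in $V$.*

The idea is to place each parameter on a variety and to show that the variety of the target keeps losing dimension. The varieties occur only in the analysis.

Close $\mathcal F$ under exchange of $p$ and $q$, so that $|\mathcal F|\le2M$. A *cover* is a finite set $\mathcal Z$ of irreducible varieties, together with a choice of a member $Z_y\ni y$ for every $y\in P$. Its *degree* is the sum of the degrees of its members. Fix a cover.

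A number $t$ is *special* for a pair $Z,Z'\in\mathcal Z$ if some $f\in\mathcal F$ vanishes on all of $Z\times Z'\times\{t\}$ but not on all of $Z\times Z'\times\mathbb C$. Let $S$ be the set of examples whose coordinates are all special for one and the same pair.

A candidate $p$ and an example $x$ produce *cuts*, as follows. For each $f\in\mathcal F$, each coordinate $t$ of $x$ and each $Z\in\mathcal Z$, look for a point $z\in Z_p$ such that $f(z,\cdot,t)$ does not vanish on all of $Z$. If there is one, choose one, taking $z=p$ whenever $p$ qualifies. The corresponding cut of $Z$ is the proper subvariety
$$\{y\in Z:f(z,y,t)=0\}.$$
We say that $(p,x)$ *captures* $q$ if $q$ lies in one of the cuts of $Z_q$ that $(p,x)$ produces.

**Lemma 6.6.** *If the cover has degree at most $K$, then $|S|\le K^2(2M\Delta)^n$. If $x=\sigma(p,q)$ is an example outside $S$, then $(p,x)$ captures $q$ or $(q,x)$ captures $p$.*

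**Proof.** Fix $Z$, $Z'$ and a polynomial $f$ that does not vanish on all of $Z\times Z'\times\mathbb C$. Some $f(z,z',\cdot)$ is then nonzero, and every number made special by $f$ is one of its at most $\Delta$ roots. There are at most $K^2$ pairs, which gives the bound on $|S|$.

Now let $x\notin S$, and take a coordinate $t$ of $x$ that is not special for $Z_p,Z_q$. Choose $f\in\mathcal F$ with $f(p,q,t)=0$ and $f(p,q,\cdot)$ nonzero. Since $t$ is not special, $f(\cdot,\cdot,t)$ does not vanish on all of $Z_p\times Z_q$.

**Case 1:** $f(\cdot,q,t)$ does not vanish on all of $Z_p$. Apply the definition of a cut to $(q,x)$ and the exchanged polynomial. The point $z=q$ qualifies, and the cut is $\{y\in Z_p:f(y,q,t)=0\}$. It contains $p$.

**Case 2:** $f(\cdot,q,t)$ vanishes on all of $Z_p$. Some $z\in Z_p$ qualifies for $f$, $t$ and $Z_q$, so $(p,x)$ produces a cut of $Z_q$. Whichever $z$ was chosen, $f(z,q,t)=0$. So this cut contains $q$. ∎

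**Proof of Theorem 6.5.** We divide the first $2dT$ rounds of the sampling engine into $2d$ phases of $T$ rounds, with $T$ chosen below.

**Initialization.** The first cover is $\{\mathbb C^d\}$.

**Update.** The cover is fixed during a phase. At the end of the phase, add to it the irreducible components of all cuts produced by the rounds of the phase. For each parameter $y$ captured in the phase, replace $Z_y$ by a component, containing $y$, of one of those cuts of $Z_y$. By (F2), this lowers $\dim Z_y$. So no parameter is captured in more than $d$ phases. The cover depends only on the history.

A round produces at most $2nM$ cuts of each variety. By (F2), a phase multiplies the degree of the cover by at most $1+2TnM\Delta$. All covers therefore have degree at most $K=(3TnM\Delta)^{2d}$. By Lemma 6.6 and (F1), in each phase the number of *patterns* $L_y\cap S$, $y\in P$, is at most $2^\lambda$, where
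$$\lambda=d\log\big(22DsK^2(2M\Delta)^n\big).$$
We choose $T\ge32(\lambda+1)$. Since $T$ enters $\lambda$ only through the term $4d^2\log T$, this is possible with
$$T=O\big(d\log(2sD)+d(d+n)\log(2dnM\Delta)\big).$$

**Progress.** Say that a phase *fails* if the engine is still running at its end and the target was not captured in it. Fix a phase, and let $\varepsilon$ be the probability that it fails. We show that $\varepsilon\le1/4$.

Let $H_1$ be the set of all patterns. If round $i$ of the phase proposes $p_i$ and receives $x_i\in S$, form $H_{i+1}$ by deleting from $H_i$ the patterns that agree with $L_{p_i}$ at $x_i$. Otherwise put $H_{i+1}=H_i$. The pattern of the target is never deleted. Let $A_i$ be the set of parameters not captured in the first $i-1$ rounds of the phase.

For $p,q\in P$ and $x=\sigma(p,q)$, say that $p$ *beats* $q$ in round $i$ if one of the following holds:

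- (a) $x=\bot$;
- (b) $x\in S$, and at least half of the patterns in $H_i$ agree with $L_p$ at $x$;
- (c) $x\ne\bot$, and $(p,x)$ captures $q$.

For every pair, $p$ beats $q$ or $q$ beats $p$. To see this, note that by symmetry both orderings give the same $x$. If $x=\bot$, there is nothing to prove. If $x\in S$, each pattern agrees at $x$ with exactly one of $L_p$ and $L_q$. In the remaining case Lemma 6.6 applies.

Call round $i$ *useful* if it is played, the target lies in $A_i$, and $p_i$ beats the target. At most $\lambda$ rounds are useful through (b). A round that is useful through (a) or (c) is the last useful round of the phase. So at most $\lambda+1$ rounds are useful.

Let $m_i$ be the posterior probability of $A_i$ before round $i$, with $m_i=0$ if the engine has stopped. If the phase fails, round $i$ is played and the target lies in $A_i$. Hence $\mathbb E\,m_i\ge\varepsilon$.

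Given the history, the candidate and the target are independent and identically distributed. Both lie in $A_i$ with probability $m_i^2$. Given that they do, the candidate beats the target with probability at least $1/2$. Therefore
$$\lambda+1\ \ge\ \sum_{i=1}^T\tfrac12\,\mathbb E\,m_i^2\ \ge\ \tfrac12T\varepsilon^2,$$
and $\varepsilon\le1/4$.

**Termination.** The expected number of failed phases is at most $d/2$. If the engine is still running after $2d$ phases, at least $d$ of them have failed. By Markov's inequality this has probability at most $1/2$.

From then on, the engine is the sampling engine for the current posterior, and the argument starts again. So the cost is at least $2dTj$ with probability at most $2^{-j}$, and its expectation is at most $B=4dT$.

**Measurability.** For a prior concentrated on a countable set there is nothing to check. In the semialgebraic case, each block of $2dT$ rounds involves boundedly many varieties of bounded degree. Such varieties are coded by coefficient vectors of bounded length, and irreducibility is a first-order property of the code [11, 20]. By (F4), the points $z$, the components and the assignments $Z_y$ can be chosen semialgebraically in the history and the parameters concerned. All events above are then Borel. This proves part 1.

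**Worst-case targets.** Let $V$ be finite. Only finitely many deterministic strategies on targets in $V$ propose members of $V$ without repetition. For any prior on $V$, the sampling engine is a mixture of these, because a refuted candidate has posterior probability zero. By part 1, every prior admits such a strategy with expected cost at most $B$. The minimax theorem gives one mixture with expected cost at most $B$ on every target. ∎

We now show that every template over the reals has a suitable verifier. For a nonempty semialgebraic set $E\subseteq\mathbb R^n$, put $\partial E=\operatorname{cl}E\setminus E$ and
$$G(E)=\{(\rho,x):x\in E,\ |x|\le\rho,\ (1+\rho)|x-y|\ge1\text{ for all }y\in\partial E\}.$$
By (F4), some point of $E$ lies outside $\operatorname{cl}\partial E$, so $G(E)$ is nonempty. It is closed, since the last condition prevents convergence to $\partial E$. It is also bounded once $\rho$ is bounded. Hence it has a lexicographically least element $(\rho,x)$.

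The *robust minimal* verifier returns this $x$ for $E=E(p,q)$. When the error set is closed, this is a counterexample of least norm.

**Corollary 6.7.** *For every template with $X=\mathbb R^n$, Theorem 6.5 applies to the robust minimal verifier with $B\le d^4(2n)^{O(1)}\log(2sD)$.*

**Proof.** The verifier depends only on the error set, so it is symmetric. The statement that $t$ is the $j$-th coordinate of $\sigma(p,q)$ is a formula with $2d+1$ free variables. It has a constant number of quantifier blocks, each with $O(n)$ variables, and $O(s+n)$ polynomials of degree at most $\max(D,4)$. Eliminate the quantifiers by (F3), and let $\mathcal F$ consist of the resulting polynomials for all $j$. Then $\log(M\Delta)\le d(2n)^{O(1)}\log(2sD)$.

Suppose that every $f(p,q,\cdot)$ were either the zero polynomial or nonzero at $x_j$. The formula would then hold for all $t$ near $x_j$, although it has only one solution. So the verifier is $(M,\Delta)$-algebraic. ∎

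Thus, for any loop-free arithmetic program and any prior on its real constants, the exact behaviour of the target is found after polynomially many counterexamples in expectation. This includes ReLU classifiers with all weights unknown.

### 6.3 Synthesis Using Semialgebraic Counterexamples

On a continuous candidate space, Theorem 6.5 allows a set of exceptional targets of measure zero. We next determine when every target can be found. Symmetry is no longer assumed.

**Theorem 6.8.** *Let $P$, $X$ and $\sigma$ be semialgebraic. The following are equivalent.*

1. *Some deterministic engine terminates on every target.*
2. *The enumerating engine terminates on every target.*
3. *There is no blind set.*

*These conditions hold whenever $\sigma$ is symmetric.*

Clearly 2 implies 1. The next three lemmas prove the rest.

**Lemma 6.9.** *If there is a blind set, every deterministic engine runs forever on some target.*

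**Proof.** Let $U$ be blind of dimension $k$. Consider the finite histories of the engine in which every candidate $p$ receives an answer in $S_p$. There are countably many, so only countably many candidates are proposed after them. For each such $p$, the set $\{q\in U:\sigma(p,q)\notin S_p\}$ has $k$-dimensional Hausdorff measure zero. As $U$ has positive measure, some $q\in U$ avoids all these sets. On this target the engine never receives $\bot$. ∎

**Lemma 6.10.** *If the enumerating engine fails on some target, there is a blind set.*

**Proof.** Let $q$ be such a target. Let $F$ be the real closed field of reals that are algebraic over $F_0$ and all counterexamples of the run. Every $p\in P\cap F^d$ is eventually proposed, so $\sigma(p,q)\in F^n$ for all such $p$. In particular, $q\notin F^d$.

Among the subsets of $P$ that are defined over $F$ and contain $q$, choose a cell $Q$ of least dimension $k$. Then $k\ge1$. If $A\subseteq Q$ is defined over $F$, the points of $A$ outside its interior in $Q$ form a set defined over $F$ of dimension less than $k$. By minimality of $k$, we obtain:

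($*$) Every subset of $Q$ that is defined over $F$ and contains $q$ contains a neighbourhood of $q$ in $Q$.

For $p\in P$, let $R_p$ be the set of $y\in Q$ such that $\sigma(p,\cdot)$ is constant, and different from $\bot$, on a neighbourhood of $y$ in $Q$. By ($*$), $q\in R_p$ for every $p\in P\cap F^d$. Put
$$U=\{y\in Q: y\in\operatorname{cl}R_p\text{ for all }p\in P\}.$$

We claim that $q\in U$. Otherwise, some open box $I$ with rational corners contains $q$ and is disjoint from some $R_p$. The statement "there is $p\in P$ with $I\cap R_p=\emptyset$" has parameters in $F$. By (F4) it has a witness in $F^d$, which contradicts $q\in R_p$.

The set $U$ is defined over $F$, so ($*$) gives $\dim U=k$. Now take any $p\in P$. The set $U\setminus R_p$ lies in $\operatorname{cl}R_p\setminus R_p$ and so has dimension less than $k$. The map $\sigma(p,\cdot)$ is locally constant on $R_p$, which has finitely many connected components. So it takes finitely many values there, all in $X$. Hence $U$ is blind. ∎

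**Lemma 6.11.** *A symmetric semialgebraic verifier has no blind set.*

**Proof.** Suppose $U$ is blind of dimension $k$. A $k$-dimensional cell inside $U$ is also blind, so we may identify $U$ semialgebraically with an open subset of $\mathbb R^k$.

Let $\Omega$ be the set of $(p,q)\in U^2$ such that $\sigma(p,\cdot)$ is constant, and different from $\bot$, near $q$. By blindness, each fibre of $U^2\setminus\Omega$ over a point $p$ has dimension less than $k$. So $\dim(U^2\setminus\Omega)<2k$. Let $O$ be the interior of the set of pairs with both $(p,q)\in\Omega$ and $(q,p)\in\Omega$. Then $\dim(U^2\setminus O)<2k$ as well.

By symmetry, $\sigma$ is locally constant on $O$ in each argument separately. It is therefore constant on every open box in $O$. Since $O$ has finitely many components, $\sigma(O)$ is a finite set of examples.

Divide $U$ into finitely many semialgebraic parts according to $L_y\cap\sigma(O)$. Some part $U'$ has dimension $k$, so $U'\times U'$ contains a pair $(p,q)\in O$. Then $L_p$ and $L_q$ agree on their counterexample $\sigma(p,q)$, a contradiction. ∎

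Thus the robust minimal verifier makes every semialgebraic template exactly synthesizable. Arbitrary counterexamples do not. For the intervals $L_p=[p,p+1]$, let the verifier return $p$ when $p<q$ and $p+1$ when $p>q$. The whole real line is then blind.

Symmetry alone does not suffice either. For the same intervals, let the verifier return the first wrong input in a fixed enumeration of $\mathbb Q$. A deterministic engine then has countably many histories and finds only countably many targets.

### 6.4 Synthesis Using Other Counterexamples

**Theorem 6.12.** *In each of the following settings there are $2^w$ candidates with $O(w)$-bit holes, and every engine has expected cost $\Omega(w/\log w)$ on a uniformly random target. In the first three, $P=X=\{0,\dots,2^w-1\}$ and $L_p=\{x:x\ge p\}$.*

1. *The verifier returns $p$ if $p<q$ and $p-1$ if $p>q$. It is $(2,1)$-algebraic.*
2. *The verifier returns the counterexample $x$ for which $x+1$ is divisible by the highest power of two. It is symmetric, and minimal for a suitable order.*
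3. *The counterexample is drawn uniformly from the error set.*
4. *The verifier is lexicographically minimal, and $L_p=\{x\in\mathbb N^2:p_2x_2\le p_1x_1\}$. Here $p_1/p_2$ ranges over the fractions at depth $w$ below $1/2$ in the Stern–Brocot tree.*

**Proof.** Put
$$b=\max_p\sum_{x\in X}\max_q\Pr[\text{candidate }p\text{ and target }q\text{ give the answer }x].$$
We check that $b=O(w)$ in each setting. In the first, a candidate has at most two possible counterexamples. In the second, the answer is determined by $p$ and the position of the leading bit in which $p$ and $q$ differ. In the third, $b\le2\sum_{j\le2^w}1/j$. In the fourth, the answer is the fraction of least denominator between the two slopes. This is their lowest common ancestor, one of the $w$ ancestors of the candidate in the subtree. The denominators at depth $w$ are at most $2^{w+1}$.

Fix a deterministic engine. A sequence of $i$ counterexamples determines its next candidate, which is correct for only one target. Hence $\sum_q\Pr[\text{cost}=i\mid q]\le b^i$. On a uniform target, the cost is at most $t$ with probability at most $(t+1)b^t2^{-w}$. This is below $1/2$ for some $t=\Omega(w/\log w)$. Averaging extends the bound to randomized engines. ∎

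## 7 Discussion and Conclusion

For arithmetic templates, the choice of counterexample changes both the speed and the power of CEGIS. A symmetric algebraic verifier makes the number of iterations depend on the size of the template and not on the precision of its constants. A symmetric semialgebraic verifier permits exact synthesis on uncountable candidate spaces. Minimal counterexamples for the lexicographic and radial orders are good because they have both properties in linear arithmetic. By Theorem 6.12, they can lose their advantage when the order is not arithmetic or when an integer hole multiplies an input.

Several questions remain.

- **Running time.** Our engines compute ranks or sample from a posterior, and either may be expensive. For which templates can a few calls to an SMT solver per round achieve comparable bounds?
- **Dependence on the number of holes.** Theorem 6.1 is linear in $d$, while Theorem 6.5 is roughly cubic. We do not know whether a linear bound holds for all symmetric algebraic verifiers.
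- **Partial specifications.** Our arguments exchange a candidate with a target. It is open what should replace this exchange when a specification admits many correct behaviours, as in invariant synthesis.

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.

[2] D. Angluin and T. Dohrn. The power of random counterexamples. *ALT*, 2017.

[3] S. Ben-David, E. Kushilevitz and Y. Mansour. Online learning versus offline learning. *Machine Learning* 29, 1997.

[4] J. S. Bhatia. Simple and fast algorithms for interactive machine learning with random counter-examples. *JMLR* 22, 2021.

[5] M. Braverman, R. Livni, Y. Mansour, S. Moran and K. Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

[6] H. Chase, J. Freitag and L. Reyzin. Applications of Littlestone dimension to query learning and to compression. *MFCS*, 2024.

[7] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34, 1986.

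[8] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[9] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[10] S. A. Goldman and R. H. Sloan. The power of self-directed learning. *Machine Learning* 14, 1994.

[11] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science* 24, 1983.

[12] O. H. Ibarra and T. Jiang. Learning regular languages from counterexamples. *JCSS* 43, 1991.

[13] S. Jain and E. Kinber. Learning languages from positive data and negative counterexamples. *JCSS* 74, 2008.

[14] S. Jha and S. A. Seshia. Are there good mistakes? A theoretical analysis of CEGIS. *SYNT*, 2014. arXiv:1407.5397.

[15] S. Jha and S. A. Seshia. A theory of formal synthesis via inductive learning. *Acta Informatica* 54, 2017.

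[16] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[17] W. Maass and G. Turán. Algorithms and lower bounds for on-line learning of geometrical concepts. *Machine Learning* 14, 1994.

[18] I.-E. Mens and O. Maler. Learning regular languages over large ordered alphabets. *Logical Methods in Computer Science* 11(3), 2015.

[19] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *Journal of Symbolic Computation* 13, 1992.

[20] L. van den Dries and K. Schmidt. Bounds in the theory of polynomial rings over fields: a nonstandard approach. *Inventiones Mathematicae* 76, 1984.

[21] A. Solar-Lezama, L. Tancau, R. Bodík, S. A. Seshia and V. Saraswat. Combinatorial sketching for finite programs. *ASPLOS*, 2006.

[22] W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25, 1933.
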